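# An Exponential Law for the Rolling Error of Polynomial Double-Sieve Forecasts of Locally Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-sieve forecast of a functional time series of length $n$ regresses $p$ basis scores on $b$ lags, with coefficients expanded in $c$ functions of time. We find its exact out-of-sample error when the time basis is polynomial. We consider locally stationary linear processes with uniformly well-conditioned score covariances and Gaussian-type innovations, with $p/\log n\to\infty$, $c\to\infty$ and $bpc=o(n)$. Suppose that $bpc^2/n\to\theta\in[0,\infty]$. Averaged over a sufficiently long test period of length $o(n)$, the squared one-step error is then asymptotically $e^\theta$ times that of the oracle auto-regression, whatever the temporal dependence within this class. For $d$ times differentiable coefficients, the best worst-case excess error of the global sieve has order $(bp/n)^{d/(d+1)}$, whereas a local fit attains $(bp/n)^{2d/(2d+1)}$.

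## 1 Introduction

Forecasting curves whose dynamics drift over time requires an estimate of those dynamics at the end of the sample. Cui and Zhou [4], building on the scalar theory of Ding and Zhou [8], proposed a double sieve for this purpose. Each of the $n$ curves is reduced to $p$ scores, the scores are regressed on $b$ lags, and each coefficient is expanded in $c$ basis functions of time. Because the fit uses the whole sample, both papers expect it to be more efficient than a fit to recent data.

This article asks how many functions of time such a forecast can afford, and what they cost. We treat polynomial time bases, such as the Legendre basis. Each equation has $bpc$ regressors, so counting parameters suggests a relative loss of $bpc/n$. The variance bound of [4, Theorem 4] has order $bpc^4\log n/n$ for this basis, under conditions that force $p^2c^4=o(n)$. We show that the loss is governed by a third quantity,
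$$\theta_n=bpc^2/n .$$

Our results concern one-step errors averaged over consecutive forecast origins, the criterion used in the data analysis of [4]. They hold for the linear processes and deterministic tuning parameters of Assumptions 1–4 below.

1. If $\theta_n\to\theta\in[0,\infty]$ and the test period has length $o(n)$, the error is asymptotically $e^\theta$ times that of the oracle with the same $b$ and $p$ (Corollary 1).
2. For bounded $\theta_n$, we obtain the exact leading variance and bias terms, also when both tend to zero (Theorem 1).
3. For coefficients of finite smoothness, the global polynomial sieve is worse than a local fit by a power of $n/(bp)$ in the worst case (Theorem 2).

The main difficulty arises when $\theta>0$. A single recent curve then has non-vanishing leverage, and the regressors are lagged responses, so we cannot condition on the design. With many regressors, such feedback can bias least squares at first order [11]. We avoid computing this bias. Polynomial spaces are invariant under translation and dilation, and this determines the growth of the determinant of the design. Concentration and monotonicity recover each individual leverage from that growth. The recursion for residual sums of squares then converts leverages into forecast errors.

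Several ingredients have classical origins. The residual recursion is found in Brown, Durbin and Evans [2]. For a fixed number of regressors, Lai and Wei [9] and Wei [16] related accumulated prediction errors to the log-determinant of the design, which grows like $c^2\log n$ for a polynomial trend. We borrow that idea. For a scalar polynomial trend in white noise, the one-step error is inflated by the classical factor $\binom{n+c}{c}/\binom nc\approx e^{c^2/n}$ of the expanding-memory filter [12]. The threshold $c^2\asymp n$ is also familiar in approximation theory [3, 5]. These results concern fixed-dimensional or deterministic designs. To our knowledge, the law for an auto-regressive design of diverging dimension is new.

More recently, Ding, Qian and Wang [7] obtained upper bounds for sieve estimators of time-varying vector auto-regressions of fixed dimension, and Mas and Roche [10] studied minimax prediction for stationary functional auto-regressions. The bounds in [4, 7, 8] allow nonlinear processes and apply at a single date. Our error formulas require linearity and averaging over origins. In return they are exact, and they extend beyond the range where the forecast is consistent.

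Section 2 states the exponential law, and Section 3 gives its consequences for forecasting. Proofs are in the Appendices.

## 2 The prediction error of the double-sieve forecast

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $|\cdot|_{\mathcal L^2}$ for the norm of $\mathcal L^2([0,1])$. The polynomials of degree less than $c$, with scalar, vector or matrix values, are denoted by $\mathcal P_c$. For an interval $J$ and a weight $w\ge0$, put $\|q\|_J^2=\int_J\|q\|_{\rm F}^2$ and $\|q\|_w^2=\int_{\mathbb R}w\|q\|_{\rm F}^2$. The positive constants $C$ and $\kappa$ do not depend on $n$ and may change between lines.

### 2.1 Locally stationary functional linear processes

Fix an orthonormal basis $\{\alpha_k\}$ and scales $f_k>0$ with $\sum_kf_k^2=1$. As in [4], write
$$Y_i(u)=\sum_{k\ge1}f_kx_{i,k}\alpha_k(u),\qquad x_i=(x_{i,1},\dots,x_{i,p})^\top,\qquad i\in\mathbb Z .$$
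The law of the series may depend on $n$. We suppose that $\mathbb Ex_{i,k}^2\le K$ for all $i,k$, where $K\ge1$ is fixed. For $z\in\mathbb R^p$, put $|z|_f=\|D_fz\|$, where $D_f={\rm diag}(f_1,\dots,f_p)$.

**Assumption 1.** We have $x_i=\sum_{l\in\mathbb Z}A_{i,l}\eta_l$, abbreviated to $x=\mathbf A\eta$. Each $\eta_l$ has finitely or countably many coordinates. All coordinates are independent copies of a centered, unit-variance variable $\varphi(Z)$, where $Z$ is standard normal and $\varphi$ is $K$-Lipschitz.

**Assumption 2.** The spectrum of the covariance operator $\mathbf A\mathbf A^\top$ lies in $[K^{-1},K]$.

**Assumption 3.** Let $\mathbf A^{[h]}$ have blocks $A_{i+h,l+h}$. For some fixed $\gamma\in(0,1/2]$ and all $h\in\mathbb Z$,
$$\|\mathbf A^{[h]}-\mathbf A\|\le K(|h|/n)^\gamma .$$

The lower bound in Assumption 2 is the uniform positive definiteness condition of [4]. The upper bound replaces their decay condition on autocovariances. Assumption 3 expresses local stationarity.

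**Example 1.** The process $x_i=\sum_{j\ge0}A_j(i/n)\eta_{i-j}$ of [4, Example 2] satisfies Assumption 3 with $\gamma=1/2$ if $\sum_j\sup_t(\|A_j(t)\|+\|A_j'(t)\|)$ is bounded.

**Example 2.** For a Gaussian series satisfying Assumption 2, take $\mathbf A$ to be the square root of the covariance operator. Suppose that, for some $\tau>1$,
$$\|{\rm Cov}(x_i,x_j)\|\le C(1+|i-j|)^{-\tau},\qquad \|{\rm Cov}(x_{i+h},x_{j+h})-{\rm Cov}(x_i,x_j)\|\le C\frac{|h|+|i-j|}{n}.$$
Splitting the lags at $(n/|h|)^{1/(\tau+1)}$ shows that a shift by $h$ changes the covariance operator by $O\{(|h|/n)^{(\tau-1)/(\tau+1)}\}$. The square root is Lipschitz on operators bounded below by $K^{-1}$, so Assumption 3 holds.

### 2.2 Rolling forecasts

Let $m=bp$ and $\xi_i=(x_{i-1}^\top,\dots,x_{i-b}^\top)^\top\in\mathbb R^m$. We index time so that the first row of the regression is $i=1$. At origin $N$, the double-sieve fit is
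$$\widehat\Phi_N=\mathop{\rm argmin}_{\Phi\in\mathcal P_c}\sum_{i=1}^N|x_i-\Phi(i)\xi_i|_f^2,\tag{1}$$
where $\Phi$ takes values in $\mathbb R^{p\times m}$. Denote the minimum by ${\rm RSS}_N$. The forecast is
$$\widehat x_{N+1}=\widehat\Phi_N(N+1)\xi_{N+1},\qquad \widehat Y_{N+1}=\sum_{k\le p}f_k\widehat x_{N+1,k}\alpha_k .$$
It does not depend on the scales $f_k$, on the polynomial basis, or on an affine rescaling of time. The proofs show that (1) has a unique solution with probability tending to one.

Our benchmark is the best linear predictor $\Phi_i\xi_i$ of $x_i$ given $\xi_i$. Let $\widetilde Y_i$ be the corresponding oracle curve, and put
$$\epsilon_i=x_i-\Phi_i\xi_i,\qquad \sigma_i^2=\mathbb E|\epsilon_i|_f^2,\qquad e_i=x_i-\widehat x_i .$$
The series need not be an auto-regression of order $b$. The excess error over a test period of length $H$ is
$$\mathcal E=\frac1H\sum_{i=n+1}^{n+H}\Big(|Y_i-\widehat Y_i|^2_{\mathcal L^2}-|Y_i-\widetilde Y_i|^2_{\mathcal L^2}\Big)=\frac1H\sum_{i=n+1}^{n+H}\big(|e_i|_f^2-|\epsilon_i|_f^2\big).\tag{2}$$
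The in-sample approximation error is the nondecreasing sequence
$$B_N=\min_{\Phi\in\mathcal P_c}\sum_{i=1}^N\mathbb E\big|\{\Phi_i-\Phi(i)\}\xi_i\big|_f^2 .\tag{3}$$

**Assumption 4.** The deterministic integers $b,p,c,H$ satisfy $p/\log n\to\infty$, $c\to\infty$, $H\le n$ and $nc^{-2\gamma}+mc=o(H)$.

The order $b$ may be fixed or diverging. Whenever $c\to\infty$ and $mc=o(n)$, the conditions on $H$ allow both $H=n$ and some $H=o(n)$.

### 2.3 The exponential law

**Theorem 1.** *Suppose Assumptions 1–4 hold, and let $\theta_n=mc^2/n$.*

*(a) If $\theta_n$ is bounded, then $B_{n+H}=o(H)$ and*
$$\mathcal E=\frac1H\sum_{i=n+1}^{n+H}\big(e^{mc^2/i}-1\big)\sigma_i^2+\frac{B_{n+H}-B_n}{H}+o_{\mathbb P}\Big(\theta_n+\frac{B_{n+H}}H\Big).\tag{4}$$

*(b) If $\theta_n\to\infty$, then $\mathcal E\to\infty$ in probability.*

*In particular, $\mathcal E\to0$ in probability if and only if $bpc^2/n\to0$.*

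**Corollary 1.** *Under Assumptions 1–4, if $H=o(n)$ and $\theta_n\to\theta\in[0,\infty]$, then*
$$\frac1{H\sigma_n^2}\sum_{i=n+1}^{n+H}|Y_i-\widehat Y_i|_{\mathcal L^2}^2\ \xrightarrow{\ \mathbb P\ }\ e^{\theta}.$$

The limit involves neither the temporal dependence nor the smoothness of the curves. It can be infinite even though the number of regressors per observation tends to zero.

The source of the exponential is the leverage of the next observation. For a fit to the rows $s<i\le N$, this is
$$\ell(s,N)=\sup_{0\ne\beta\in\mathcal P_c}\frac{\{\beta(N+1)^\top\xi_{N+1}\}^2}{\sum_{s<i\le N}\{\beta(i)^\top\xi_i\}^2}.\tag{5}$$
The following result needs no averaging over origins.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $p/\log n\to\infty$, $c\to\infty$ and $\theta_n$ is bounded. Then*
$$\max_{n\le N\le2n}\big|\log\{1+\ell(0,N)\}-mc^2/N\big|=o_{\mathbb P}(\theta_n).$$

## 3 Applications to short-term forecasting

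### 3.1 Freezing the coefficients at the last date

Cui and Zhou evaluate the fitted coefficients at the last observed date, so their forecast is $\widehat\Phi_N(N)\xi_{N+1}$.

**Proposition 2.** *Suppose Assumptions 1–4 hold and $\theta_n$ is bounded. For this forecast, Corollary 1 remains valid if $c^4=o(n)$, and (4) remains valid if $c^2=o(m)$.*

The condition $c^4=o(n)$ is already implied by [4, Assumption 10].

### 3.2 Global versus local fitting

Fix an integer $d\ge1$ and put $\nu=\lfloor n(m/n)^{1/(2d+1)}\rfloor$. We define a local forecast as follows. At the origins $n+j\nu\le N<n+(j+1)\nu$, $j\ge0$, apply (1) with $c=d$ to the rows $n+(j-1)\nu<i\le N$ only. Let $\mathcal E^{\rm loc}$ be its excess error (2).

**Theorem 2.** *Let $H=n$, $p/\log n\to\infty$ and $m=o(n)$. Consider series that satisfy Assumptions 1–3 and have $\Phi_i=\Psi(i/n)$ for $1\le i\le2n$, where $\Psi\in\mathcal C^d([0,2])$ may depend on $n$ and $\sup_t\|\Psi^{(d)}(t)\|\le K$.*

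*(i) If $c\asymp(n/m)^{1/(2d+2)}$, then $\mathcal E=O_{\mathbb P}\{(m/n)^{d/(d+1)}\}$.*

*(ii) For every deterministic $c\to\infty$ with $mc=o(n)$, there is a Gaussian time-varying vector auto-regression of order one in this class, with $K=4$, such that*
$$\mathbb P\{\mathcal E\ge\kappa(m/n)^{d/(d+1)}\}\to1 .$$
*Here $\kappa$ depends only on $d$ and $f_1$.*

*(iii) The local forecast satisfies $\max(\mathcal E^{\rm loc},0)=O_{\mathbb P}\{(m/n)^{2d/(2d+1)}\}$.*

For $d=1$, the global rate is $(m/n)^{1/2}$ and the local rate is $(m/n)^{2/3}$. The exponent in (iii) is familiar for scalar series [13]. We include that part so that the two methods are compared under the same assumptions and criterion.

### 3.3 Choice of tuning parameters

The AIC penalty used in [4] is linear in $c$ and corresponds to a relative loss of $bpc/n$. By (4), the variance cost of a forecast is about $c$ times larger when $\theta_n$ is small and $H=o(n)$.

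To indicate the scale, take $n=240$ and $p=6$, as in the data example of [4], and suppose that $b=1$ and $c=8$. Parameter counting gives an inflation factor of $1.2$, while the limit formula gives $e^{1.6}\approx5$. We make no claim about data-driven choices of $(b,c)$ or about non-polynomial time bases.

## Appendix A: Additional results

Assumptions 1–3 are in force. The standard tools that we use are stated as Lemmas 5–7 in Appendix C.

**Lemma 1.** *We have $\|\Phi_i\|\le C$, $f_1^2/K\le\sigma_i^2\le K$ and $|\sigma_{i+h}^2-\sigma_i^2|\le C(|h|/n)^\gamma$. There is $\Phi^\circ\in\mathcal P_c$ with $\max_{1\le i\le2n}\|\Phi_i-\Phi^\circ(i)\|\le Cc^{-\gamma}$, and $B_{2n}\le Cnc^{-2\gamma}$. The maps $\eta\mapsto(\xi_i)_i$ and $\eta\mapsto(\epsilon_i)_i$ have squared operator norm at most $Cb$.*

*Proof.* The covariance of $(x_i,\xi_i)$ is a principal submatrix of $\mathbf A\mathbf A^\top$. Its spectrum lies in $[K^{-1},K]$, and it changes by $O\{(|h|/n)^\gamma\}$ when $i$ is shifted by $h$. Its Schur complement ${\rm Cov}(\epsilon_i)$ inherits both properties, which gives the claims about $\sigma_i^2$. Likewise, $\Phi_i$ is bounded and $\|\Phi_{i+h}-\Phi_i\|\le C(|h|/n)^\gamma$.

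Linear interpolation and Lemma 6(v) provide $\Phi^\circ$. The bound on $B_{2n}$ follows from $\mathbb E|\Delta\xi_i|_f^2\le K\|\Delta\|^2$. The last claim holds because each $x_l$ occurs in $b$ of the vectors $\xi_i$. $\square$

**Lemma 2.** *Let $z=\mathbf M\eta$ be an $\mathbb R^p$-valued series with $\|\mathbf M\|\le1$, and let $\zeta_i=(z_{i-1}^\top,\dots,z_{i-b}^\top)^\top$. For any integer $i_0$ and any integer interval $I$ with $|I|\ge m$, with probability at least $1-Cbe^{-p}$,*
$$\|\zeta_{i_0}\|^2\le Cm,\qquad\Big\|\sum_{i\in I}(\zeta_i\zeta_i^\top-\mathbb E\zeta_i\zeta_i^\top)\Big\|\le C\sqrt{m|I|}.$$

*Proof.* We bound a Toeplitz matrix by its symbol, as in [17]. For an integer interval $J$, put $z_l^J=z_l1_{\{l\in J\}}$ and define $\zeta_i^J$ accordingly. The matrix $T_J=\sum_{i\in\mathbb Z}\zeta_i^J\zeta_i^{J\top}$ is block Toeplitz with blocks $R(j-j')$, where $R(h)=\sum_lz_l^Jz_{l+h}^{J\top}$.

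Let $k(h)=\min\{1,(2-|h|/b)_+\}$, so that $\sum_hk(h)=3b$, and put
$$F(\omega)=\sum_hk(h)\{R(h)-\mathbb ER(h)\}e^{{\rm i}h\omega}.$$
Then $T_J-\mathbb ET_J$ is a section of the Toeplitz operator with Hermitian symbol $F$, so its norm is at most $\sup_\omega\|F(\omega)\|$. By Bernstein's inequality for trigonometric polynomials, this supremum is at most twice the maximum over a grid of $O(b)$ points.

For a unit vector $u\in\mathbb C^p$, the variable $u^*F(\omega)u$ is a centered quadratic form in $\eta$. Its matrix has operator norm at most $3b$ and squared Frobenius norm at most $3b|J|$. Apply Lemma 5(i) with $t=6p$. Take a union bound over the grid and over a $1/4$-net of the unit sphere of size at most $9^{2p}$. With probability at least $1-Cbe^{-p}$,
$$\|T_J-\mathbb ET_J\|\le C\big(\sqrt{m|J|}+m\big).\tag{6}$$

If $|J|=b$, then $T_J$ has at most $2b$ nonzero terms, so $\|\mathbb ET_J\|\le2b$ and (6) gives $\|T_J\|\le Cm$. Taking $J=[i_0-b,i_0-1]$ proves the first claim.

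For $I=[i_1,i_2]$, take $J=[i_1-b,i_2-1]$ and $J_r=[i_r-b,i_r-1]$, $r=1,2$. In the positive semidefinite order,
$$0\le T_J-\sum_{i\in I}\zeta_i\zeta_i^\top\le T_{J_1}+T_{J_2}.$$
The second claim follows from (6) for these three intervals. $\square$

From now on $p/\log n\to\infty$ and $m=o(n)$. Let $L=\lceil K_0m\rceil$, where $K_0$ is a large constant. Define $G$ to be the set of paths $(x_i)_{-2n\le i\le3n}$ such that
$$\|\xi_i\|^2\le Cm,\qquad {\rm spec}\Big(\frac1{|I|}\sum_{l\in I}\xi_l\xi_l^\top\Big)\subset\Big[\frac1{2K},2K\Big]\tag{7}$$
for all $i\in[-n,3n]$ and all integer intervals $I\subset[-n,3n]$ with $L\le|I|\le2L$. Lemma 2 gives $\mathbb P(x\notin G)\le Cn^3e^{-p}\to0$.

The next lemma is deterministic. It passes from conditioning on short blocks to conditioning of the whole sieve, even when a polynomial varies greatly within a boundary block.

**Lemma 3.** *Partition $\{s+1,\dots,N\}$ into intervals $I$ with $|I|\le2L$. Suppose that $Lc^2/(N-s)\le\Lambda$ and that each matrix $|I|^{-1}\sum_{i\in I}\zeta_i\zeta_i^\top$ has spectrum in $[a_-,a_+]$. For $\beta\in\mathcal P_c$, put $Q(\beta)^2=\sum_{s<i\le N}\{\beta(i)^\top\zeta_i\}^2$. Then*
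$$Q(\beta)\le\sqrt{a_+}\,e^{4\Lambda}\|\beta\|_{[s,N]}.$$
*Suppose also that $a_->0$, and that either $\Lambda$ is small enough in terms of $a_\pm$, or $c$ is large enough in terms of $a_\pm$ and $\Lambda$. Then $Q(\beta)\ge\kappa\|\beta\|_{[s,N]}$, where $\kappa$ depends only on $a_\pm$ and $\Lambda$.*

*Proof.* Identify a block $\{i_0+1,\dots,i_1\}$ with the real interval $(i_0,i_1]$. On it, define the constant function $g\ge0$ by $g^2=|I|^{-1}\sum_{i\in I}\{\beta(i)^\top\zeta_i\}^2$. Thus $\int_s^Ng^2=Q(\beta)^2$.

Expand each $\beta(i)$ in its finite Taylor series about a point $t$ of the same block. This gives
$$\sqrt{a_-}\,\|\beta(t)\|-\sqrt{a_+}\,R(t)\le g(t)\le\sqrt{a_+}\,\{\|\beta(t)\|+R(t)\},\qquad R(t)=\sum_{j\ge1}\frac{(2L)^j}{j!}\|\beta^{(j)}(t)\|.\tag{8}$$
Suppose that a weight $w$ satisfies, for all $q\in\mathcal P_c$,
$$\|q'\|_w\le\mu\|q\|_w,\qquad\|q\|_w^2\le2\int_s^Nw\|q\|^2.\tag{9}$$
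Then $\|R\|_w\le(e^{2L\mu}-1)\|\beta\|_w$, and (8) yields
$$\Big(\int_s^Nwg^2\Big)^{1/2}\ge\Big\{\sqrt{a_-/2}-\sqrt{a_+}\,(e^{2L\mu}-1)\Big\}\|\beta\|_w.\tag{10}$$
By Lemma 6(i), the weight $1_{[s,N]}$ satisfies (9) with $2L\mu\le4\Lambda$. Hence (8) gives the upper bound, and (10) gives the lower bound for small $\Lambda$.

For general $\Lambda$ we construct a weight with a smaller $\mu$. Rescale $[s,N]$ to $[0,1]$. Choose $\varepsilon>0$, and then $M$, so that
$$\sqrt{a_-/2}-\sqrt{a_+}\,(e^{4\varepsilon\Lambda}-1)\ge\tfrac12\sqrt{a_-},\qquad 4\int_M^\infty e^{-\varepsilon^2y+6\sqrt y}\,dy\le1 .$$
Assume $c^2\ge4M$. Put $\lambda=\varepsilon^2c^2$ and $J_y=[Mc^{-2}-y,\,1-Mc^{-2}+y]$, so that $|J_y|\ge1/2$ for $y\ge0$. Define
$$w(t)=e^{-\lambda\,{\rm dist}(t,J_0)}=\int_0^\infty\lambda e^{-\lambda y}1_{J_y}(t)\,dy .$$
Lemma 6(iii) gives
$$\int_{J_y}\{y-{\rm dist}(t,J_0)\}\|q'(t)\|^2dt\le4c^2\|q\|_{J_y}^2 .$$
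Integrating against $\lambda e^{-\lambda y}dy$ yields $\lambda^{-1}\|q'\|_w^2\le4c^2\|q\|_w^2$, that is, $\|q'\|_w\le2\varepsilon c^2\|q\|_w$.

By Lemma 6(ii), $\|q(t)\|^2\le2c^2e^{6c\sqrt y}\|q\|^2_{J_0}$ at distance $y$ from $J_0$. The choice of $M$ therefore gives
$$\int_{\mathbb R\setminus[0,1]}w\|q\|^2\le\|q\|_{J_0}^2\le\int_0^1w\|q\|^2 .$$
On the original scale, (9) holds with $2L\mu\le4\varepsilon\Lambda$. Since $e^{-\varepsilon^2M}\le w\le1$ on $[s,N]$, the lower bound follows from (10). $\square$

Call $(s,N)$ *admissible* if $|s|\le n/4$ and $3n/4\le N\le9n/4$. Suppose that $c\to\infty$ and $\theta_n$ is bounded, so that $c^2/n=\theta_n/m\to0$. We apply Lemma 3 with $\zeta_i=\xi_i$, and also with $\zeta_i=1$ and $L=1$. Together with Lemma 6(ii), this gives, on $G$ and uniformly over admissible pairs,
$$Q(\beta)^2\asymp\sum_{s<i\le N}\|\beta(i)\|^2\asymp\|\beta\|_{[s,N]}^2,\qquad\max_{s\le t\le N+1}\|\beta(t)\|^2\le\frac{Cc^2}n\|\beta\|^2_{[s,N]}.\tag{11}$$

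**Lemma 4.** *Under the conditions of Theorem 1(a), for every deterministic sequence $N\in[n,n+H]$,*
$${\rm RSS}_N=\sum_{i=1}^N|\epsilon_i|_f^2+B_N+o_{\mathbb P}(\theta_nH+B_N).\tag{12}$$

*Proof.* Let $\Phi^*$ attain (3). Put $\Delta_i=\Phi_i-\Phi^*(i)$ and $r_i=x_i-\Phi^*(i)\xi_i=\epsilon_i+\Delta_i\xi_i$. Let $v=(v_1,\dots,v_c)^\top$ be an orthonormal basis of the scalar polynomials $\mathcal P_c$ in $\mathcal L^2([0,N])$. The variables
$$U_{ljk}=\sum_{i=1}^Nv_l(i)\,\xi_{i,j}\,r_{i,k}$$
are centered, by the normal equations for (3) and the identity $\mathbb E\epsilon_i\xi_i^\top=0$.

On $G$, (11) bounds the Gram matrix of the regressors $v(i)\otimes\xi_i$ from below. Hence
$$0\le\sum_{i=1}^N|r_i|_f^2-{\rm RSS}_N\le C\sum_{l,j,k}f_k^2U_{ljk}^2 .$$
For each $j$, the map $\eta\mapsto(\xi_{i,j})_i$ has squared norm at most $K$. Lemma 5(ii) gives $\mathbb EU_{ljk}^2\le C\sum_iv_l(i)^2\,\mathbb Er_{i,k}^2$. By (11), $\sum_i\|v(i)\|^2\le Cc$ and $\max_i\|v(i)\|^2\le Cc^2/n$. Therefore
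$$\mathbb E\sum_{l,j,k}f_k^2U_{ljk}^2\le Cm\sum_{i=1}^N\|v(i)\|^2\big(\sigma_i^2+\mathbb E|\Delta_i\xi_i|_f^2\big)\le C(mc+\theta_nB_N).\tag{13}$$
This is $o(\theta_nH)$, because $mc=\theta_nn/c$ and $n/c+B_N\le Cnc^{-2\gamma}=o(H)$.

It remains to study $V=\sum_{i=1}^N(|r_i|_f^2-|\epsilon_i|_f^2)$, whose mean is $B_N$. Assumption 2 and Lemma 1 give
$$\sum_{i=1}^N\|D_f(\Phi^*-\Phi^\circ)(i)\|_{\rm F}^2\le Cnc^{-2\gamma}.$$
By (11) and Lemma 1, it follows that $\max_i\|D_f\Delta_i\|^2\le Cc^{2-2\gamma}$.

Now $V$ is the inner product of $(D_f(2\epsilon_i+\Delta_i\xi_i))_i$ and $(D_f\Delta_i\xi_i)_i$. As a linear map of $\eta$, the first has squared norm at most $Cbc^{2-2\gamma}$. Lemma 5(ii) gives
$${\rm Var}(V)\le Cbc^{2-2\gamma}B_N=Cp^{-1}\theta_n\,nc^{-2\gamma}B_N=o(1)\,\theta_nHB_N .$$
Hence $V=B_N+o_{\mathbb P}(\theta_nH+B_N)$. $\square$

## Appendix B: Technical proofs of the main results

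### B.1 Proofs of the results in Section 2

**Proof of Proposition 1.** Write $g(s,N)=\log\{1+\ell(s,N)\}$.

*Step 1: the determinant.* Let $S_N$ be the Gram matrix of the vectors $(1,i,\dots,i^{c-1})^\top\otimes\xi_i$, $1\le i\le N$. In the same monomial basis, the quadratic form $\|\beta\|^2_{[0,N]}$ has determinant $(h_cN^{c^2})^m$. Here $h_c$ is the determinant of the $c\times c$ Hilbert matrix, and we used $\sum_{k<c}(2k+1)=c^2$.

By (11), the two forms are comparable on a space of dimension $mc$. Thus, on $G$,
$$\log\det S_N=mc^2\log N+m\log h_c+O(mc).$$
By Lemma 7, for $3n/4\le N_1<N_2\le9n/4$,
$$\sum_{N=N_1}^{N_2-1}g(0,N)=mc^2\log(N_2/N_1)+O(mc).\tag{14}$$

*Step 2: concentration.* Fix an admissible pair, and write $\ell_x$ and $Q_x$ to show the dependence on the path. By (7) and (11), $\ell_x\le C\theta_n$ on $G$. For $x,x'\in G$, comparing numerators and denominators in (5) gives
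$$\big|\sqrt{\ell_x}-\sqrt{\ell_{x'}}\big|\le\frac{Cc}{\sqrt n}\|\xi_{N+1}-\xi_{N+1}'\|+C\sqrt{\theta_n}\sup_{\|\beta\|_{[s,N]}=1}Q_{x-x'}(\beta).\tag{15}$$
For such $\beta$, (11) gives
$$Q_{x-x'}(\beta)^2\le Cn^{-1}c^2b\,\|x-x'\|^2=C(\theta_n/p)\|x-x'\|^2 .$$
Also $c^2/n\le\theta_n/p$. Hence $\sqrt{\ell_x}$ is $C\sqrt{\theta_n/p}$-Lipschitz on $G$.

Extend this function to all paths with the same Lipschitz constant, and let $\chi(s,N)$ be the mean of the extension. Lemma 5(iii) and a union bound over the $O(n^2)$ admissible pairs show that, with probability tending to one,
$$\max_{(s,N)}\big|\sqrt{\ell(s,N)}-\chi(s,N)\big|\le C\sqrt{\theta_n(\log n)/p}=o(\sqrt{\theta_n}).\tag{16}$$

*Step 3: translation.* Fix $\delta\in(0,1/4)$. Let $|h|\le\delta n$, with $(s,N)$ and $(s+h,N+h)$ both admissible. The path $x'=\mathbf A^{[h]}\eta$ has the law of $(x_{i+h})_i$. Since $\mathcal P_c$ is translation invariant, $\ell_{x'}(s,N)$ has the law of $\ell_x(s+h,N+h)$.

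The operator $\mathbf A^{[h]}$ satisfies Assumption 2, so $x'\in G$ with probability tending to one. Apply Lemma 2 and the upper bound of Lemma 3 to $x-x'=(\mathbf A-\mathbf A^{[h]})\eta$. They show that the right side of (15) is at most $C\delta^\gamma\sqrt{\theta_n}$ with probability tending to one.

These probability bounds are uniform in $(s,N,h)$. Intersecting the events with those given by (16) for $x$ and for $x'$, we obtain, for large $n$, the deterministic bound
$$|\chi(s+h,N+h)-\chi(s,N)|\le C\delta^\gamma\sqrt{\theta_n}.$$
Use (16) once more, together with $\ell\le C\theta_n$. With probability tending to one, simultaneously for all such $(s,N,h)$,
$$|g(s+h,N+h)-g(s,N)|\le C\delta^\gamma\theta_n,\tag{17}$$
where $C$ does not depend on $\delta$.

*Step 4: monotonicity.* Deleting rows increases (5), so $g(s,N)$ is nondecreasing in $s$. Let $k=\lfloor\delta n\rfloor$. For $n\le N\le2n$ and $0\le h\le k$, (17) gives
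$$g(0,N+h)-C\delta^\gamma\theta_n\le g(-h,N)\le g(0,N)\le g(h,N)\le g(0,N-h)+C\delta^\gamma\theta_n .$$
Average the left side over $0\le h<k$ and the right side over $1\le h\le k$. By (14), both averages of $g$ equal
$$mc^2/N+O(\delta\theta_n)+O(mc/k).$$
Moreover, $mc/k=O\{\theta_n/(\delta c)\}=o(\theta_n)$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof. $\square$

**Proof of Theorem 1(a).** Lemma 1 and Assumption 4 give $B_{n+H}=o(H)$. Put $D_i={\rm RSS}_i-{\rm RSS}_{i-1}\ge0$. Lemma 7, applied to each response coordinate, gives
$$\sum_{i=n+1}^{n+H}|e_i|_f^2=({\rm RSS}_{n+H}-{\rm RSS}_n)+\sum_{i=n+1}^{n+H}\ell(0,i-1)D_i.\tag{18}$$
By Lemma 4, the first term on the right is
$$\sum_{i=n+1}^{n+H}|\epsilon_i|_f^2+B_{n+H}-B_n+o_{\mathbb P}(\theta_nH+B_{n+H}).$$

For the second term, let $I$ be any deterministic subinterval of the test period. By Lemmas 1 and 5(ii), $\sum_{i\in I}|\epsilon_i|_f^2$ has variance $O(bH)=o(H^2)$. Lemma 4 therefore gives
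$$\sum_{i\in I}D_i=\sum_{i\in I}\sigma_i^2+o_{\mathbb P}(H).\tag{19}$$
By Proposition 1 and (19), replacing $\ell(0,i-1)$ by $e^{mc^2/i}-1$ changes (18) by $o_{\mathbb P}(\theta_nH)$.

Cut the test period into a fixed number $R$ of nearly equal intervals. On each of them $e^{mc^2/i}$ varies by at most $C\theta_n/R$. Since $D_i\ge0$, (19) yields
$$\Big|\sum_{i=n+1}^{n+H}(e^{mc^2/i}-1)(D_i-\sigma_i^2)\Big|\le C\theta_nH/R+o_{\mathbb P}(\theta_nH).$$
As $R$ is arbitrary, (4) follows. $\square$

**Proof of Theorem 1(b).** The bound (11) is no longer available. We first show that, nevertheless, with probability tending to one,
$${\rm RSS}_{n+H}-{\rm RSS}_n\ge f_1^2H/(8K).\tag{20}$$
Sums over $i$ below run over the test period.

For $a\in J=[n+H/4,\,n+3H/4]$, put $w_a(t)=\exp\{-64c(t-a)^2/H^2\}$. Apply Lemma 6(iv) in the variable $y=8\sqrt c\,(t-a)/H$. The first inequality there gives $\|q'\|_{w_a}\le12cH^{-1}\|q\|_{w_a}$. Outside $[n,n+H]$ we have $y^2\ge4c$, so the second shows that at most half of $\|q\|^2_{w_a}$ lies there. Thus (9) holds on $[n,n+H]$ with $\mu=12c/H$.

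The same two inequalities show that $u=q\sqrt{w_a}$ satisfies $\|u'\|_{\mathbb R}\le24cH^{-1}\|u\|_{\mathbb R}$. Since $\sup u^2\le\|u\|_{\mathbb R}\|u'\|_{\mathbb R}$, an orthonormal basis $v^a$ of $\mathcal P_c$ for the weight $w_a$ satisfies
$$w_a(t)\|v^a(t)\|^2\le24c/H .$$

We have $Lc/H\to0$. Hence $L\mu\to0$, and for large $n$ the weight $w_a$ varies by at most a factor $2$ on each block of the test period. By (10), on $G$,
$$\sum_iw_a(i)\{\beta(i)^\top\xi_i\}^2\ge\kappa\|\beta\|_{w_a}^2 .$$
The same argument on $[0,n]$ shows that (1) has a unique solution for $N\ge n$.

Completing the square, we obtain, for every $\beta\in\mathcal P_c$,
$$\sum_iw_a(i)\{\epsilon_{i,1}-\beta(i)^\top\xi_i\}^2\ge\sum_iw_a(i)\epsilon_{i,1}^2-\Pi_a,\qquad\Pi_a=\kappa^{-1}\Big\|\sum_iw_a(i)\epsilon_{i,1}\,v^a(i)\otimes\xi_i\Big\|^2 .$$
As in (13),
$$\mathbb E\Pi_a\le Cm\sum_iw_a(i)^2\|v^a(i)\|^2\le\frac{Cmc}H\sum_iw_a(i).$$
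Integrate over $a\in J$ and divide by $\int_{\mathbb R}w_a$. The resulting weight is at most $1$ everywhere and at least $1/3$ on $J$. Therefore
$$\min_{\beta\in\mathcal P_c}\sum_i\{\epsilon_{i,1}-\beta(i)^\top\xi_i\}^2\ge\frac13\sum_{i\in J}\epsilon_{i,1}^2-O_{\mathbb P}(mc)\ge\frac H{6K}-o_{\mathbb P}(H).$$

By Lemma 1, the vector $(x_{i,1}-\epsilon_{i,1})_i$ is within distance $O_{\mathbb P}(\sqrt H\,c^{-\gamma})$ of a vector of the form $(\beta(i)^\top\xi_i)_i$. The last lower bound thus also holds with $x_{i,1}$ in place of $\epsilon_{i,1}$. Finally, ${\rm RSS}_{n+H}-{\rm RSS}_n$ is at least the residual sum of squares of a separate fit to the test period. This proves (20).

Fix $\vartheta>0$ and let $c'=\lfloor(\vartheta n/m)^{1/2}\rfloor$. Then $c'\to\infty$, and $c'\le c$ for large $n$. The supremum (5) increases with $c$, so Proposition 1 applied with $c'$ gives
$$\min_{n\le N\le2n}\{1+\ell(0,N)\}\ge e^{\vartheta/2}-o_{\mathbb P}(1).$$
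By (18) and (20),
$$\mathcal E\ge e^{\vartheta/2}f_1^2/(8K)-K-o_{\mathbb P}(1).$$
Since $\vartheta$ is arbitrary, (b) follows. The final equivalence in Theorem 1 follows from (a) and (b) by passing to subsequences along which $\theta_n$ converges in $[0,\infty]$. $\square$

**Proof of Corollary 1.** The average squared error equals
$$\mathcal E+\frac1H\sum_{i=n+1}^{n+H}|\epsilon_i|_f^2+\frac1H\sum_{i=n+1}^{n+H}\sum_{k>p}f_k^2x_{i,k}^2 .$$
The last term has mean at most $K\sum_{k>p}f_k^2\to0$. Since $H=o(n)$, Lemma 1 gives $\sigma_i^2=\sigma_n^2+o(1)$ uniformly over the test period. The middle term is therefore $\sigma_n^2+o_{\mathbb P}(1)$, and Theorem 1 gives the result. $\square$

### B.2 Proofs of the results in Section 3

**Proof of Proposition 2.** Fitted values are orthogonal projections of the responses. By (11), on $G$ and uniformly in $n\le N\le2n$,
$$\|D_f\widehat\Phi_N\|_{[0,N]}^2\le C\sum_{i=1}^N|\widehat\Phi_N(i)\xi_i|_f^2\le C\sum_{i=1}^{2n}|x_i|_f^2=O_{\mathbb P}(n).$$
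Lemma 6(i) and (11) then give $\sup_{N\le t\le N+1}\|D_f\widehat\Phi_N'(t)\|_{\rm F}^2=O_{\mathbb P}(c^6/n^2)$. Since $\|\xi_{N+1}\|^2\le Cm$, the squared distance between the two forecasts is uniformly $O_{\mathbb P}(mc^6/n^2)$, and
$$mc^6/n^2=\theta_nc^4/n=\theta_n^2c^2/m .$$
By Theorem 1(a), $H^{-1}\sum_i|e_i|_f^2=O_{\mathbb P}(1)$. The Cauchy–Schwarz inequality shows that $\mathcal E$ changes by $o_{\mathbb P}(1)$ if $c^4=o(n)$, and by $o_{\mathbb P}(\theta_n)$ if $c^2=o(m)$. $\square$

**Proof of Theorem 2.** (i) Lemma 6(v) gives $B_{2n}\le Cnc^{-2d}$. By (4), $\mathcal E=O_{\mathbb P}(mc^2/n+c^{-2d})$, and the stated $c$ balances the two terms.

(ii) Take a smooth function $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Put
$$\phi(t)=\kappa_0c^{-d}\sum_{j=0}^{4c-1}(-1)^j\psi\{4c(t-1)-j\},$$
where $\kappa_0$ is so small that $|\phi|\le1/2$, $|\phi'|\le1$ and $|\phi^{(d)}|\le1$. Let $x_i=\phi(i/n)x_{i-1}+\eta_i$, with standard Gaussian $\eta_i$.

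Then $\mathbf A^{-1}$ is within $1/2$ of the identity, and $\|\mathbf A^{[h]}-\mathbf A\|\le4\min(1,|h|/n)$. Assumptions 1–3 therefore hold with $K=4$ and $\gamma=1/2$. Moreover $\Phi_i=(\phi(i/n)I_p,0,\dots,0)$, which vanishes for $i\le n$. Thus $B_n=0$.

Group the bumps of $\phi$ into $2c$ consecutive pairs. A scalar $q\in\mathcal P_c$ changes sign at most $c-1$ times, so it keeps one sign on at least $c$ pairs. Each such pair contains a bump on which $\phi q\le0$. On that bump, $|\phi-q|\ge\kappa_0c^{-d}$ at no fewer than $n/(8c)-1$ of the points $i/n$.

Apply this to the $(1,1)$ entry in (3), using $\mathbb E|\Delta\xi_i|_f^2\ge K^{-1}f_1^2\Delta_{11}^2$. We obtain $B_{2n}\ge\kappa nc^{-2d}$. If $\theta_n$ is bounded, (4) now gives, with probability tending to one,
$$\mathcal E\ge\kappa(mc^2/n+c^{-2d})\ge\kappa(m/n)^{d/(d+1)},$$
where $\kappa$ depends only on $d$ and $f_1$. If $\theta_n\to\infty$, use Theorem 1(b). A subsequence argument covers the remaining cases.

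(iii) Put $\rho=(m/n)^{2d/(2d+1)}$, so that $m/\nu\asymp(\nu/n)^{2d}\asymp\rho\to0$. Every fitting window has length between $\nu$ and $2\nu$. On $G$, Lemma 3 applies with $c=d$ and $\Lambda=O(\rho)$. Together with Lemma 6(ii), it shows that all leverages are at most $C\rho$.

Let $s_j=n+(j-1)\nu$, and let $T_j=(s_j+\nu,\,s_j+2\nu]\cap(n,2n]$ be the $j$th test block. Let $P_j\in\mathcal P_d$ be the Taylor polynomial of $\Psi(\cdot/n)$ at $s_j$. Then $\|\Phi_i-P_j(i)\|^2\le C\rho$ for $s_j<i\le\max T_j$. Put $r_i^j=x_i-P_j(i)\xi_i$.

Let $\Pi_j$ be the squared $f$-weighted norm of the projection of $(r_i^j)_{s_j<i\le s_j+\nu}$ onto the regressors. The residual sum of squares on this initial window equals $\sum|r_i^j|_f^2-\Pi_j$. On the window extended by $T_j$, it is at most the corresponding sum of the $|r_i^j|_f^2$. By Lemma 7, the local forecast errors satisfy
$$\sum_{i\in T_j}|e_i^{\rm loc}|_f^2\le(1+C\rho)\Big(\sum_{i\in T_j}|r_i^j|_f^2+\Pi_j\Big).\tag{21}$$

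Split $r_i^j$ into $\epsilon_i$ and $\{\Phi_i-P_j(i)\}\xi_i$. Bound the projection of the first part as in (13), and that of the second by its full norm. This gives $\mathbb E(1_G\Pi_j)\le C(m+\nu\rho)\le C\nu\rho$. There are $O(n/\nu)$ blocks, so $\sum_j\Pi_j=O_{\mathbb P}(n\rho)$.

The sum $\sum_j\sum_{i\in T_j}(|r_i^j|_f^2-|\epsilon_i|_f^2)$ has mean $O(n\rho)$. By Lemma 5(ii), its variance is $O(bn\rho)$, which is $O(n^2\rho^2)$ because $b\le m\le n\rho$. Summing (21) over $j$ and using $\sum_i|\epsilon_i|_f^2=O_{\mathbb P}(n)$ proves (iii). $\square$

## Appendix C: Some auxiliary lemmas

**Lemma 5.** *Let $\eta$ be as in Assumption 1, and let $M,M_1,M_2$ be operators of finite rank. The following hold with $C$ depending only on $K$.*

*(i) $\mathbb P\{|\eta^\top M\eta-\mathbb E\eta^\top M\eta|>C(\|M\|_{\rm F}\sqrt t+\|M\|t)\}\le2e^{-t}$.*

*(ii) ${\rm Var}\langle M_1\eta,M_2\eta\rangle\le C\|M_1\|^2\,\mathbb E\|M_2\eta\|^2$.*

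*(iii) If $g$ is $1$-Lipschitz, then $\mathbb P\{|g(M\eta)-\mathbb Eg(M\eta)|>C\|M\|\sqrt t\}\le2e^{-t}$.*

Part (i) is the Hanson–Wright inequality [14]. Part (ii) follows from it, since $\|M_1^\top M_2\|_{\rm F}\le\|M_1\|\|M_2\|_{\rm F}$. Part (iii) is Gaussian concentration [1, Chapter 5]. Countably many coordinates are handled by truncation.

**Lemma 6.** *Let $q\in\mathcal P_c$ take values in a Euclidean space, and let $J=[t_0,t_1]$ have length $T$.*

*(i) $\|q'\|_J\le2c^2T^{-1}\|q\|_J$.*

*(ii) If ${\rm dist}(t,J)\le y$, then $\|q(t)\|^2\le c^2T^{-1}\exp(4c\sqrt{y/T})\,\|q\|_J^2$.*

*(iii) $\int_J(t-t_0)(t_1-t)\|q'(t)\|^2dt\le c^2\|q\|_J^2$.*

*(iv) For $w(t)=e^{-t^2}$, we have $\|q'\|_w\le\sqrt{2c}\,\|q\|_w$ and $\|tq\|_w\le\sqrt{2c}\,\|q\|_w$.*

*(v) Let $g$ map $[0,2]$ into a finite-dimensional normed space. Its uniform distance from $\mathcal P_c$ is at most $CKc^{-\gamma}$ if $g$ is $\gamma$-Hölder with constant $K$. It is at most $C_dKc^{-d}$ if $\sup\|g^{(d)}\|\le K$ and $c>d$. The constants do not depend on the space.*

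Parts (i)–(iii) follow by expansion in Legendre polynomials $P_k$ [15]. They use, respectively, the identity $P_l'=\sum_{k<l,\ l-k\text{ odd}}(2k+1)P_k$, the bounds $|P_k|\le1$ on $[-1,1]$ and $P_k(\cosh z)\le e^{kz}$ for $z\ge0$, and Legendre's differential equation. Part (iv) follows from the derivative and recurrence formulas for Hermite polynomials. Part (v) is Jackson's theorem [6, Chapter 7]. Its approximants depend linearly on $g$, so the scalar statement extends to normed spaces by duality.

**Lemma 7** ([2, 9]). *Consider a least squares regression with invertible Gram matrix $S$. Let a new row have regressor $y$ and prediction error $e$ under the current fit, and put*
$$\ell=y^\top S^{-1}y=\sup_{\beta\neq0}\frac{(\beta^\top y)^2}{\beta^\top S\beta}.$$
*Adding the row multiplies $\det S$ by $1+\ell$ and increases the residual sum of squares by $e^2/(1+\ell)$.*
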